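\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Th}{\operatorname{TH}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}

\title{High-Order Tensor Recovery via the First Theta Body:\\
Linearly Many Designed Measurements,\\ Exponentially Many Gaussian Ones}
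\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Röhrich and Zhou conjectured that theta body relaxations recover rank-$r$ tensors in $(\R^n)^{\otimes d}$ from $O(rdn)$ Gaussian measurements. We study the dependence on the order $d$. Using Hurwitz--Radon matrices, we construct $rdn+O_{n,r}(1)$ non-adaptive measurements from which the first theta body exactly recovers a rank-$r$ tensor with separated components. We also prove that the same program needs at least $c\,((n+2)/3)^{d/2}/(d\log n)$ Gaussian measurements, even for rank one. Thus, for every fixed $n\geq2$, the first theta body attains the conjectured count at high order, but with Gaussian measurements it misses that count by an exponential factor.
\end{abstract}

\section*{Introduction}

In low-rank tensor recovery, an unknown tensor
\begin{equation}\label{eq:X}
X=\sum_{j=1}^r\lambda_j\,u_{j,1}\otimes\cdots\otimes u_{j,d},
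\qquad \lambda_j>0,\quad u_{j,t}\in\R^n\text{ unit vectors},
\end{equation}
is observed through a linear map $\Acal:(\R^n)^{\otimes d}\to\R^m$, where $m$ is much smaller than $N:=n^d$. The convex approach fixes a norm and solves
\begin{equation}\label{eq:program}
\min_Y\ \norm{Y}\quad\text{s.t.}\quad\Acal Y=\Acal X.
\end{equation}
We say that $X$ is \emph{recovered} if it is the only solution.

The natural choice is the nuclear norm, which is NP-hard to compute \cite{FL}. Chandrasekaran et al.\ \cite{CRPW} and Rauhut and Stojanac \cite{RS} proposed to replace its unit ball by the theta bodies $\Th_1\supset\Th_2\supset\cdots$ of \cite{GPT}. For the first theta body, (\ref{eq:program}) is a semidefinite program with one matrix of size $N+1$. Röhrich and Zhou \cite{RZ} studied the geometry of these bodies; see also \cite{FZ}. From experiments with the first theta body for $d=3,4$, they conjectured that $O(rdn)$ Gaussian measurements suffice.

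This count is logarithmic in $N$. In contrast, the guarantees we know for norms computable in time polynomial in $N$ all require at least about $\sqrt N$ measurements. This applies to matricization \cite{MHWG} and to sum-of-squares relaxations \cite{BM,PS,FR,KP}. Our main result is that the first theta body does reach the conjectured count at high order, with leading constant one, if the measurements are chosen suitably. Define the \emph{separation} of (\ref{eq:X}) by
\[
\Delta:=\min_{j\neq l}\ \sum_{t=1}^d\bigl(1-\inner{u_{j,t}}{u_{l,t}}^2\bigr),
\]
with $\Delta=\infty$ if $r=1$. When the factors are coordinate vectors, this is the minimum Hamming distance between the components.

\begin{theorem}\label{thm:main}
Let $n\geq2$, $d\geq3$, $r\geq1$ and $\epsilon\in(0,1)$. There is a random linear map $\Acal$, whose distribution depends only on $n,d,r,\epsilon$, with
\[
m\ \leq\ rdn+C\Bigl(2^{n/2}\,r\log\frac{2r}{\epsilon}\Bigr)^3
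\]
and the following property. Every fixed tensor (\ref{eq:X}) with $\Delta\geq6\log(20r/\epsilon)$ is recovered by the theta-1 norm with probability at least $1-\epsilon$. On the same event, it is recovered by all higher theta norms and by the nuclear norm. Here $C$ is an absolute constant.
\end{theorem}

The second term does not depend on $d$, and there is no condition on the weights $\lambda_j$. The expression (\ref{eq:X}) has $r(d(n-1)+1)$ parameters, so the leading term is within a factor $n/(n-1)$ of the parameter count. Independent uniformly distributed factors satisfy $\Delta\geq d/4$ with probability at least $1-r^2e^{-d/8}$, by Hoeffding's inequality.

The conjecture was posed for Gaussian measurements. In that form it fails for the first theta body, already for $n=2$ and $r=1$.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $c>0$ with the following property. Let $n\geq2$, $d\geq3$ and
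\[
m_*:=\frac1{d\log n}\Bigl(\frac{n+2}{3}\Bigr)^{d/2}.
\]
If $\Acal$ has independent standard Gaussian entries and $1\leq m\leq c\,m_*$, then any fixed $X\neq0$ is recovered by the theta-1 norm with probability at most $e^{-c\,m_*}$.
\end{theorem}

So for fixed $n$ and $r$, one and the same convex program needs $N^{\Omega(1)}$ Gaussian measurements and only $O(\log N)$ designed ones. The Gaussian width, which is the usual measure of the quality of a relaxation, overestimates what this relaxation needs by an exponential factor.

Theorem \ref{thm:main} concerns exact data and tensors of high order. For constant $\epsilon$, its count is below that of Theorem \ref{thm:gauss} once $d\log n$ exceeds a constant multiple of $n+\log r$. It gives nothing for fixed $d$ and $n\to\infty$.

Designed measurements have been used before together with decoders built for them, for instance by Forbes and Shpilka \cite{FS} and by Shah, Rao and Tang \cite{SRT}. Here the decoder is prescribed, and its norm does not depend on the design. We use maps that preserve the length of rank-1 tensors. Their relation to extremal spectral and nuclear norms was studied by Li et al.\ \cite{LNSU}. Lemma \ref{lem:support} corrects a Gram matrix by a form that vanishes on rank-1 tensors, as is done in the certificates of \cite{PS,KP}. For fixed $d$, sum-of-squares lower bounds at the scale of Theorem \ref{thm:gauss} are known for the spectral norm of a random tensor \cite{HSS,BGL,PR}. What Theorem \ref{thm:gauss} adds is a bound uniform in $d$, which stays exponential for every fixed $n$.

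Section \ref{sec:prelim} fixes the description of $\Th_1$. In Section \ref{sec:geometry} we show how a few measurements split a point of $\Th_1$ into $r$ pieces, and how each piece is then determined one mode at a time. Theorem \ref{thm:main} is proved in Section \ref{sec:sufficient} and Theorem \ref{thm:gauss} in Section \ref{sec:lower}. We leave the following open.

\begin{question}
Can the second term in Theorem \ref{thm:main} be made polynomial in $n$?
\end{question}

\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or tensor. The operator and nuclear norms of a matrix are $\op{\cdot}$ and $\norm{\cdot}_*$. The factors of $V=\R^{n_1}\otimes\cdots\otimes\R^{n_d}$ are called \emph{modes}. For $T\subset[d]$ we put $V_T=\bigotimes_{t\in T}\R^{n_t}$, and $\tr_T$ denotes the partial trace over $V_T$. We treat $V_\emptyset=\R$ as one mode of size one. Logarithms are natural.

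\subsection{The first theta body}

The unit rank-1 tensors are the real zeros of the ideal $I_2$ generated by $\sum_ax_a^2-1$ and the binomials $x_ax_b-x_{a\wedge b}x_{a\vee b}$. Here $\wedge$ and $\vee$ are the entrywise minimum and maximum of multi-indices. We write $\Th_k$ or $\Th_k(V)$ for the theta bodies of $I_2$; the theta norms are their gauge functions. Each $\Th_k$ contains the nuclear norm ball and is contained in $\Th_1$.

A symmetric matrix $M$ on $V$ satisfies $M_{a,b}=M_{a\wedge b,a\vee b}$ for all $a,b$ exactly when it is invariant under transposition of each single mode. These matrices form the space
\[
\Scal=\operatorname{Sym}(n_1)\otimes\cdots\otimes\operatorname{Sym}(n_d)
=\Span\{xx^T:\ x\in V\text{ of rank }1\}.
\]
By \cite{RS} and \cite[Section 2.4]{RZ},
\begin{equation}\label{eq:TH1}
\Th_1=\{y\in V:\ M\succeq yy^T\text{ for some }M\in\Scal\text{ with }\tr M=1\}.
\end{equation}
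In particular $|y|\leq1$ on $\Th_1$. It will be convenient to factor $M$.

\begin{definition}
A matrix $\psi$ with columns in $V$ is \emph{admissible} if $\psi\psi^T\in\Scal$. A \emph{lift} of $y\in V$ is a pair $(\psi,\omega)$ of an admissible matrix and a vector with $|\psi|=|\omega|=1$ and $\psi\omega=y$.
\end{definition}

A tensor lies in $\Th_1$ if and only if it has a lift. In one direction take $M=\psi\psi^T$. In the other take $\psi=[\,y,\ (M-yy^T)^{1/2}\,]$ and $\omega=e_1$. Since $|\psi-y\omega^T|^2=1-|y|^2$, every lift satisfies
\begin{equation}\label{eq:pure}
|y|=1\quad\Longrightarrow\quad\psi=y\omega^T.
\end{equation}

The second part of the next lemma is due to Rauhut and Stojanac \cite{RS}.

\begin{lemma}\label{lem:matrix}
Let $(\psi,\omega)$ be a lift of a matrix $Z\in\R^p\otimes\R^q$.
\begin{enumerate}
\item If $p=q$, then $\tr Z\leq1$. In case of equality, every column of $\psi$ is a symmetric $p\times p$ matrix.
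\item $\norm{Z}_*\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi_k$ be the columns of $\psi$ and $M=\psi\psi^T$. For $p=q$,
\[
(\tr Z)^2\leq\sum_k(\tr\psi_k)^2=\sum_{i,j}M_{ii,jj}=\sum_{i,j}M_{ij,ji}
=\sum_k\inner{\psi_k}{\psi_k^T}\leq|\psi|^2=1.
\]
Equality forces $\psi_k=\psi_k^T$ for all $k$. For the second part, pad with zeros so that $p=q$, and apply orthogonal maps in the two modes so that $Z$ becomes diagonal and nonnegative. These operations preserve lifts.
\end{proof}

\subsection{Normed maps}

\begin{definition}
A linear map $F:V_T\to\R^s$ is \emph{normed} if $|Fx|=|x|$ for every rank-1 tensor $x\in V_T$.
\end{definition}

A normed map can have a very large kernel and a very large operator norm. On admissible matrices it nevertheless acts like an isometry.

\begin{lemma}\label{lem:normed}
Let $\psi$ be admissible, let $F:V_T\to\R^s$ be linear, and put $\psi'=(F\otimes\Id)\psi$. Then $\psi'$ is admissible for the format in which the modes in $T$ are replaced by one mode of size $s$. If $F$ is normed, then the partial trace of $\psi'\psi'^T$ over the new mode equals $\tr_T\psi\psi^T$. In particular, in this case:
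\begin{enumerate}
\item $|\psi'|=|\psi|$;
\item if the columns of $\psi'$ lie in $\R^s\otimes W$ for a subspace $W\subset V_{[d]\setminus T}$, then the columns of $\psi$ lie in $V_T\otimes W$.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $\Scal$ is spanned by the matrices $xx^T\otimes zz^T$ with $x\in V_T$ and $z\in V_{[d]\setminus T}$ of rank 1. Such a matrix is sent to $(Fx)(Fx)^T\otimes zz^T$, which lies in the space $\Scal$ of the new format. The two partial traces are $|x|^2zz^T$ and $|Fx|^2zz^T$. This proves the first two claims by linearity. Now take the trace to get 1, and the inner product with the projection onto $W^\perp$ to get 2.
\end{proof}

We call a linear map $\gamma:\R^n\to\R^{s\times s}$ a \emph{Hurwitz family} if $\gamma(y)$ is orthogonal for every unit vector $y$. By the Hurwitz--Radon theorem \cite{Sha}, there is a Hurwitz family of size $D=D(n)\leq2^{\lceil n/2\rceil}$, and one can take $D\leq8$ for $n\leq8$.

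\begin{definition}
Let $\gamma_1,\dots,\gamma_\ell$ be Hurwitz families of size $s$ and let $\xi\in\R^s$ be a unit vector. The associated \emph{chain} is the linear map
\[
F(y_1\otimes\cdots\otimes y_\ell)=\gamma_1(y_1)\cdots\gamma_\ell(y_\ell)\,\xi .
\]
Its \emph{tails} are the chains $F_t(y_{t+1}\otimes\cdots\otimes y_\ell)=\gamma_{t+1}(y_{t+1})\cdots\gamma_\ell(y_\ell)\,\xi$, with $F_\ell=\xi$.
\end{definition}

Chains are normed, and their target dimension does not grow with $\ell$.

\section{Geometry of the first theta body}\label{sec:geometry}

We study the fibers of $\Th_1$ under normed maps. Section \ref{sec:example} shows the mechanism in the simplest case. Sections \ref{sec:pin} and \ref{sec:split} contain the two deterministic statements behind Theorem \ref{thm:main}.

\subsection{An explicit design for rank-1 tensors}\label{sec:example}

For each $t\in[d]$, let $\Acal_t:(\R^n)^{\otimes d}\to\R^n\otimes\R^D$ act as the identity on mode $t$ and as a chain of size $D$ on the other modes. This gives $dnD$ deterministic measurements, which is at most $8dn$ for $n\leq8$.

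\begin{proposition}
Let $u=u_1\otimes\cdots\otimes u_d$ have unit factors and let $0\leq\delta\leq1$. If $Y\in\Th_1$ and $|\Acal_tY-\Acal_tu|\leq\delta$ for all $t$, then $|Y-u|\leq4d\sqrt\delta$. In particular, the theta-1 norm recovers every rank-1 tensor from $\Acal_1,\dots,\Acal_d$.
\end{proposition}

\begin{proof}
Let $(\psi,\omega)$ be a lift of $Y$, and let $\Pi_t$ be the projection $u_tu_t^T$ acting on mode $t$. The unit vector $\Acal_tu$ lies in the range of $\Pi_t$, and $\inner{\Acal_tu}{\Acal_t\psi\omega}\geq1-\delta$. By Lemma \ref{lem:normed}, $|\Pi_t\psi|=|\Pi_t\Acal_t\psi|\geq1-\delta$. Hence the admissible matrices $\psi^{(t)}=\Pi_1\cdots\Pi_{t-1}(\Id-\Pi_t)\psi$ have norm at most $\sqrt{2\delta}$.

Now $Y=\alpha u+e$ with $\alpha\in\R$ and $e=\sum_t\psi^{(t)}\omega$. By Lemma \ref{lem:normed}, both $|e|$ and $|\Acal_1e|$ are at most $d\sqrt{2\delta}$. Applying $\Acal_1$ gives $|\alpha-1|\leq\delta+d\sqrt{2\delta}$, and the bound follows. For $X=u$, any solution of (\ref{eq:program}) lies in $\Th_1$, so the case $\delta=0$ gives recovery.
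\end{proof}

\subsection{Determining a rank-1 tensor mode by mode}\label{sec:pin}

Once the value of one chain is known, each mode costs only $n$ further measurements. Let $F$ be a chain on $\ell$ modes, and fix $\zeta\in\R^n$ and $\eta\in\R^s$. For $t\in[\ell]$, define the \emph{probe} $P_t:(\R^n)^{\otimes\ell}\to\R^n$ by
\begin{equation}\label{eq:probe}
P_t(y_1\otimes\cdots\otimes y_\ell)
=\Bigl(\prod_{t'<t}\inner{\zeta}{y_{t'}}\Bigr)\,
\inner{\eta}{F_t(y_{t+1}\otimes\cdots\otimes y_\ell)}\;y_t .
\end{equation}

\begin{proposition}\label{prop:pin}
Let $u=u_1\otimes\cdots\otimes u_\ell$ have unit factors, and assume that
\begin{equation}\label{eq:generic}
\inner{\zeta}{u_t}\neq0,\qquad
\inner{\eta}{F_t(u_{t+1}\otimes\cdots\otimes u_\ell)}\neq0
\qquad\text{for all }t\in[\ell].
\end{equation}
If $y\in\Th_1$ satisfies $Fy=Fu$ and $P_ty=P_tu$ for all $t$, then $y=u$.
\end{proposition}

\begin{proof}
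We use induction on $\ell$. For $\ell\leq1$ the map $F$ is injective. Let $\ell\geq2$, write $u=u_1\otimes u'$, and let $(\psi,\omega)$ be a lift of $y$. By Lemma \ref{lem:normed}, the matrix $\psi'=(\Id\otimes F_1)\psi$ and $\omega$ form a lift of the $n\times s$ matrix $Z=(\Id\otimes F_1)y$. So $\norm{Z}_*\leq1$ by Lemma \ref{lem:matrix}.

Put $a=Fu$ and define $W\in\R^{n\times s}$ by $W^Tv=\gamma_1(v)^Ta$. Then $W^T$ is an isometry, $W^Tu_1=F_1u'$, and
\[
\inner{W}{Z}=\inner{a}{Fy}=1.
\]
Take a singular value decomposition $Z=\sum_i\sigma_iv_iw_i^T$ with $\sigma_i>0$. We have $\sum_i\sigma_i\leq1$ and $\sum_i\sigma_i\inner{W^Tv_i}{w_i}=1$. This forces $\sum_i\sigma_i=1$ and $w_i=W^Tv_i$. Therefore
\[
Z=\rho W,\qquad\text{where }\rho=\sum_i\sigma_iv_iv_i^T\succeq0\text{ and }\tr\rho=1.
\]

Let $z=W\eta$ and $\alpha=\inner{u_1}{z}=\inner{F_1u'}{\eta}\neq0$. Since $P_1y=Z\eta$, the equation $P_1y=P_1u$ reads $\rho z=\alpha u_1$. By Cauchy--Schwarz,
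\[
\alpha^2=(u_1^T\rho z)^2\leq(u_1^T\rho u_1)(z^T\rho z)=(u_1^T\rho u_1)\,\alpha^2 .
\]
Thus $u_1^T\rho u_1\geq1$. Hence $\rho=u_1u_1^T$ and $Z=u_1\otimes F_1u'$.

As $|Z|=1$, (\ref{eq:pure}) shows that the columns of $\psi'$ lie in $u_1\otimes\R^s$. By Lemma \ref{lem:normed}, $\psi=u_1\otimes\varphi$ for some $\varphi$, which is again admissible and of norm one. So $y=u_1\otimes y'$ with $y'\in\Th_1$. Since $\gamma_1(u_1)$ is invertible, $F_1y'=F_1u'$. For $t\geq2$ we cancel the nonzero factor $\inner{\zeta}{u_1}$ in $P_ty=P_tu$, and see that all probes of the chain $F_1$ agree on $y'$ and $u'$. By induction, $y'=u'$.
\end{proof}

\subsection{Splitting into components}\label{sec:split}

We call unit vectors $a_1,\dots,a_r$ \emph{almost orthonormal} if their Gram matrix $G_a$ satisfies $\op{G_a-\Id}\leq1/4$. Such vectors are linearly independent. In this subsection, $(a_j)$, $(b_j)$, $(c_j)$ are three almost orthonormal families in $\R^s$, and
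\[
Z=\sum_{j=1}^r\lambda_j\,a_j\otimes b_j\otimes c_j,
\qquad\lambda_j>0,\quad\sum_j\lambda_j=1.
\]

\begin{lemma}\label{lem:support}
If $(\psi,\omega)$ is a lift of $Z$, then the columns of $\psi$ lie in $\Span\{a_j\otimes b_j\}\otimes\R^s$.
\end{lemma}

\begin{proof}
We construct an injective normed map that sends the $a_j\otimes b_j$ to an isometric copy of the $c_j$. Let $E=G_c-G_a\circ G_b$, where $\circ$ is the entrywise product. The diagonal of $E$ is zero. By the Schur product theorem, the spectrum of $G_a\circ G_b$ lies in $[3/4,5/4]$. So $\op{E}\leq1/2$. On $\R^r\otimes\R^r$ define
\[
K=\sum_{j<l}E_{jl}\,(e_je_l^T-e_le_j^T)\otimes(e_je_l^T-e_le_j^T).
\]
This symmetric matrix acts as $E$ on $\Span\{e_j\otimes e_j\}$, and it sends $e_j\otimes e_l$ to $-E_{jl}\,e_l\otimes e_j$ for $j\neq l$. Hence $\op{K}\leq1/2$. Its quadratic form vanishes on rank-1 tensors, because both factors of each summand are skew-symmetric.

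Choose $A,B:\R^s\to\R^r$ with $Aa_j=Bb_j=e_j$ and $\op{A}^2,\op{B}^2\leq4/3$. Then
\[
Q=\Id+(A\otimes B)^TK(A\otimes B)\ \succeq\ \tfrac19\Id .
\]
The map $\Phi=Q^{1/2}$ is invertible and normed. The vectors $\Phi(a_j\otimes b_j)$ have Gram matrix $G_a\circ G_b+E=G_c$.

View $\Phi$ as a map onto the first summand of $\R^{s^2}\oplus\R^s$. Define an isometry $\iota:\R^s\to\R^{s^2}\oplus\R^s$ by $\iota c_j=\Phi(a_j\otimes b_j)$, and $\iota z=(0,z)$ for $z$ orthogonal to all $c_j$. Then
\begin{equation}\label{eq:ranges}
\operatorname{im}\Phi\cap\operatorname{im}\iota=\Phi\bigl(\Span\{a_j\otimes b_j\}\bigr).
\end{equation}
By Lemma \ref{lem:normed}, $((\Phi\otimes\iota)\psi,\omega)$ is a lift of the matrix $\sum_j\lambda_j\,\iota c_j\otimes\iota c_j$, which has trace one. By Lemma \ref{lem:matrix}, each column of $(\Phi\otimes\iota)\psi$ is a symmetric matrix. It lies in $\operatorname{im}\Phi\otimes\operatorname{im}\iota$, so its range is contained in (\ref{eq:ranges}). The claim follows since $\Phi$ and $\iota$ are injective.
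\end{proof}

We now pull this back to a tensor of high order.

\begin{proposition}\label{prop:split}
Let $[d]=T_1\sqcup T_2\sqcup T_3$ and let $F^i:V_{T_i}\to\R^s$ be normed maps. Suppose that $Y\in\Th_1$ and $(F^1\otimes F^2\otimes F^3)Y=Z$. Then there are $y_1,\dots,y_r\in\Th_1(V_{T_3})$ such that
\begin{equation}\label{eq:split}
(F^1\otimes F^2\otimes\Id)Y=\sum_j\lambda_j\,a_j\otimes b_j\otimes y_j
\qquad\text{and}\qquad F^3y_j=c_j .
\end{equation}
If moreover $|y_j|=1$ for all $j$, then $Y\in V_{T_1}\otimes V_{T_2}\otimes\Span\{y_j\}$.
\end{proposition}

\begin{proof}
Let $(\psi,\omega)$ be a lift of $Y$ and put $\chi=(F^1\otimes F^2\otimes\Id)\psi$. This matrix is admissible and has norm one. Applying $F^3$ to it gives a lift of $Z$. By Lemmas \ref{lem:support} and \ref{lem:normed},
\[
\chi=\sum_ja_j\otimes b_j\otimes\varphi_j,
\qquad
\chi\chi^T=\sum_{j,l}a_ja_l^T\otimes b_jb_l^T\otimes\varphi_j\varphi_l^T,
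\]
for certain matrices $\varphi_j$ with columns in $V_{T_3}$.

The $r^4$ matrices $a_ja_l^T\otimes b_{j'}b_{l'}^T$ are linearly independent. Invariance of $\chi\chi^T$ under transposition of the first mode therefore gives
\[
\varphi_j\varphi_l^T=0\qquad\text{for }j\neq l .
\]
Invariance under transposition of the modes in $T_3$ shows that each $\varphi_j$ is admissible. Let $\omega_j$ be the projection of $\omega$ onto the row space of $\varphi_j$. These row spaces are mutually orthogonal, so $\sum_j|\varphi_j|^2=1$ and $\sum_j|\omega_j|^2\leq1$.

Comparing the coefficients of $a_j\otimes b_j$ in $Z$ gives $F^3\varphi_j\omega_j=\lambda_jc_j$. By Lemma \ref{lem:normed},
\[
\lambda_j\leq|F^3\varphi_j|\,|\omega_j|=|\varphi_j|\,|\omega_j| .
\]
The left sides sum to one and the right sides to at most one, so equality holds for each $j$. Hence $y_j:=\varphi_j\omega_j/\lambda_j$ has the lift $(\varphi_j/|\varphi_j|,\ \omega_j/|\omega_j|)$, and (\ref{eq:split}) holds.

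If $|y_j|=1$, then the columns of $\varphi_j$ are multiples of $y_j$ by (\ref{eq:pure}). The last claim follows by applying Lemma \ref{lem:normed} to $F^1$ and to $F^2$.
\end{proof}

\section{A sufficient number of measurements}\label{sec:sufficient}

\subsection{The measurement map}

Fix a Hurwitz family $\gamma$ of size $D\leq2^{\lceil n/2\rceil}$, and put
\[
L=\lceil300\,r\log(12r/\epsilon)\rceil,\qquad s=LD .
\]
All of the following random choices are independent.
\begin{itemize}
\item Assign each mode uniformly at random to one of three blocks $T_1,T_2,T_3$.
\item For $t\in[d]$ and $\mu\in[L]$, draw $U_{t,\mu}$ from the Haar measure on $\mathrm{O}(D)$. Let $F^i:V_{T_i}\to\R^s$ be the chain given by
\[
\gamma_t(y)=\bigoplus_{\mu=1}^L\gamma(y)U_{t,\mu}\quad(t\in T_i),
\qquad\xi=L^{-1/2}(e_1,\dots,e_1).
\]
\item Draw $\zeta\in\R^n$, $\eta\in\R^s$ and $R:\R^s\otimes\R^s\to\R^r$ with standard Gaussian entries. For $t\in T_i$, let $P_t:V_{T_i}\to\R^n$ be the probe (\ref{eq:probe}) of $F^i$ at the mode $t$.
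\end{itemize}
The map $\Acal$ records
\begin{align}
&(F^1\otimes F^2\otimes F^3)\,Y\in\R^s\otimes\R^s\otimes\R^s,\label{eq:A1}\\
&\bigl(R(F^{i'}\otimes F^{i''})\otimes P_t\bigr)\,Y\in\R^r\otimes\R^n
\qquad(i\in\{1,2,3\},\ t\in T_i),\label{eq:A2}
\end{align}
where $i'<i''$ are the two indices other than $i$. Thus $m=s^3+rdn$, which satisfies the bound in Theorem \ref{thm:main}.

For $X$ as in (\ref{eq:X}), write $u_j^i=\bigotimes_{t\in T_i}u_{j,t}$.

\begin{lemma}\label{lem:gram}
Suppose that $\Delta\geq6\log(20r/\epsilon)$. With probability at least $1-\epsilon$, each of the three families $(F^iu_j^i)_{j\in[r]}$ is almost orthonormal.
\end{lemma}

\begin{proof}
Fix $i$ and let $G$ be the Gram matrix of $u_1^i,\dots,u_r^i$. For $j\neq l$,
\[
\E\,G_{jl}^2=\prod_{t=1}^d\Bigl(1-\frac{1-\inner{u_{j,t}}{u_{l,t}}^2}{3}\Bigr)\leq e^{-\Delta/3}.
\]
By Markov's inequality for $|G-\Id|^2$, the bound $\op{G-\Id}\leq1/8$ fails with probability at most $64r^2e^{-\Delta/3}\leq\epsilon/6$. Condition on a partition for which it holds.

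For Haar distributed $U$ we have
\[
\E\inner{\gamma(y)Uw}{\gamma(y')Uw'}
=\frac{\tr\bigl(\gamma(y)^T\gamma(y')\bigr)}{D}\,\inner{w}{w'}
=\inner{y}{y'}\inner{w}{w'} .
\]
Apply this along the chain. It shows that the Gram matrix of the $F^iu_j^i$ is an average of $L$ independent positive semidefinite matrices, each with trace $r$ and mean $G$. By the matrix Chernoff inequality \cite[Theorem 5.1.1]{Tro}, used with relative deviations $1/7$ and $1/9$, its spectrum leaves $[3/4,5/4]$ with probability at most $2re^{-L/(300r)}\leq\epsilon/6$. A union bound over $i$ finishes the proof.
\end{proof}

\subsection{Exact recovery}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By scaling we may assume $\sum_j\lambda_j=1$. Then $X$ lies in the nuclear norm ball. For each of the norms in the theorem, every solution $Y$ of (\ref{eq:program}) therefore lies in $\Th_1$. It suffices to show that $Y\in\Th_1$ and $\Acal Y=\Acal X$ imply $Y=X$.

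We work on the event of Lemma \ref{lem:gram}, and put $a_j=F^1u_j^1$, $b_j=F^2u_j^2$, $c_j=F^3u_j^3$. Two further conditions hold almost surely. First, every $u_j^i$ satisfies (\ref{eq:generic}). Second, the vectors $R(a_j\otimes b_j)$ form a basis of $\R^r$, and likewise for the other two pairs of blocks.

By (\ref{eq:A1}), Proposition \ref{prop:split} applies to $Y$. It yields $y_j\in\Th_1(V_{T_3})$ satisfying (\ref{eq:split}), and in particular $F^3y_j=F^3u_j^3$. For $t\in T_3$, the measurements (\ref{eq:A2}) give
\[
\sum_j\lambda_j\,R(a_j\otimes b_j)\otimes P_t\bigl(y_j-u_j^3\bigr)=0 .
\]
Hence $P_ty_j=P_tu_j^3$ for all $j$ and all $t\in T_3$. Proposition \ref{prop:pin} shows that $y_j=u_j^3$.

Put $W_i=\Span\{u_1^i,\dots,u_r^i\}$. The last part of Proposition \ref{prop:split} gives $Y\in V_{T_1}\otimes V_{T_2}\otimes W_3$. The same argument applies to the other two blocks, so
\[
Y-X\in W_1\otimes W_2\otimes W_3 .
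\]
Each $F^i$ is injective on $W_i$, since it maps the $u_j^i$ to linearly independent vectors. By (\ref{eq:A1}), $Y=X$.
\end{proof}

\section{Lower bound for the number of Gaussian measurements}\label{sec:lower}

Identify $(\R^n)^{\otimes d}$ with $\R^N$, and let $g\in\R^N$ be a standard Gaussian vector. Put
\[
h(g)=\max_{y\in\Th_1}\inner{g}{y},\qquad w=\E\,h(g),\qquad q=\Bigl(\frac3{n+2}\Bigr)^{d/2}.
\]
We bound the Gaussian width $w$ from below by constructing a matrix in $\Scal$ that is correlated with $g$. We start from the moment matrix of a genuine measure on rank-1 tensors. It turns out that nearly all of its trace can be removed, by subtracting a multiple of the identity, without losing positivity.

\subsection{A random moment matrix}

For a matrix $K$ on $\R^N\otimes\R^N$ with $N\times N$ blocks $K_{ab}$, write
\[
K[g]=\sum_{a,b}g_ag_bK_{ab},\qquad(K^\Gamma)_{ab}=K_{ba},\qquad\tr_1K=\sum_aK_{aa}.
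\]
Then $K^\Gamma[g]=K[g]$ and $\E K[g]=\tr_1K$. Moreover, $K\succeq0$ implies $K[g]\succeq0$.

Let $x$ be a tensor product of $d$ independent uniformly distributed unit vectors, and let $x'$ be an independent copy. Define $H=N\,\E_x(xx^T\otimes xx^T)\succeq0$. Then $H^\Gamma=H$ and
\begin{equation}\label{eq:H}
H[g]=N\,\E_x\inner{g}{x}^2xx^T\in\Scal,\qquad\tr H[g]=|g|^2,\qquad\tr_1H=\Id .
\end{equation}
A coordinate of a uniformly distributed unit vector has fourth moment $3/(n(n+2))$, so
\begin{equation}\label{eq:H2}
|H|^2=N^2\,\E\inner{x}{x'}^4=Nq^2 .
\end{equation}

We use the following bound \cite[Theorem 4.1.1]{Tro}. For $p_1\times p_2$ matrices $B_a$,
\begin{equation}\label{eq:NCK}
\E\Bigl\lVert\sum_ag_aB_a\Bigr\rVert_{\mathrm{op}}\leq\sqrt{2v\log(p_1+p_2)},
\end{equation}
where $v$ is the larger of $\op{\sum_aB_aB_a^T}$ and $\op{\sum_aB_a^TB_a}$. Iterating such a bound after decoupling is a standard method, which goes back to Haagerup and Pisier \cite{HP}. We apply it after removing the large eigenvalues of $H$, which is harmless for a bound from below.

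\begin{lemma}\label{lem:lowertail}
There is a random variable $\beta=\beta(g)\geq0$ such that
\[
H[g]\succeq(1-\beta)\Id\qquad\text{and}\qquad\E\beta\leq12\,q\log(2N).
\]
\end{lemma}

\begin{proof}
Let $P$ be the positive part of $H-q\Id$, and put $K=H-P-P^\Gamma$. Then $H[g]=K[g]+2P[g]\succeq K[g]$. The matrix $K$ is symmetric and $K^\Gamma=K$, so $K_{ab}=K_{ba}=K_{ab}^T$.

The matrices $H,P,P^\Gamma,K$ commute with $O\otimes O$ for all $O\in\mathrm{O}(n)^{\otimes d}$. Only scalar matrices commute with all such $O$. Hence $\tr_1P$ and $\tr_1(K^2)$ are scalar matrices. Since $\max(z-q,0)\leq z^2/(4q)$, equation (\ref{eq:H2}) gives $\tr P\leq Nq/4$. Thus
\[
\tr_1P\preceq\tfrac q4\Id,\qquad\E K[g]\succeq\bigl(1-\tfrac q2\bigr)\Id .
\]
With $J_{ab}^\pm=e_ae_b^T\pm e_be_a^T$ we have
\[
\Id\otimes\tr_1P\pm P^\Gamma=\frac12\sum_{a,b}(J_{ab}^\pm\otimes\Id)\,P\,(J_{ab}^\pm\otimes\Id)^T\succeq0 .
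\]
So $\op{P^\Gamma}\leq q/4$. Also $0\preceq H-P\preceq q\Id$ and $|K|\leq|H-P|+|P|\leq2|H|$. We conclude that
\begin{equation}\label{eq:Kbounds}
\op{K}\leq2q,\qquad\sum_{a,b}K_{ab}^2=\tr_1(K^2)\preceq4q^2\Id .
\end{equation}

Let $g'$ be an independent copy of $g$. Then $K[g]-K[g']=\sum_{a,b}(g+g')_a(g-g')_bK_{ab}$, and the vectors $(g\pm g')/\sqrt2$ are independent standard Gaussians. By Jensen's inequality and (\ref{eq:NCK}),
\[
\E\op{K[g]-\E K[g]}
\leq2\,\E\Bigl\lVert\sum_{a,b}g_ag'_bK_{ab}\Bigr\rVert_{\mathrm{op}}
\leq2\sqrt{2\log(2N)}\ \E\Bigl\lVert\sum_bg'_bB_b\Bigr\rVert_{\mathrm{op}},
\]
where $B_b=[K_{1b},\dots,K_{Nb}]$ has size $N\times N^2$. We have $\sum_bB_bB_b^T=\tr_1(K^2)$ and $\sum_bB_b^TB_b=K^2$. By (\ref{eq:Kbounds}) and (\ref{eq:NCK}), the last expectation is at most $4q\sqrt{\log(2N)}$. The lemma follows with $\beta=q/2+\op{K[g]-\E K[g]}$.
\end{proof}

\subsection{The Gaussian width}

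\begin{proposition}\label{prop:width}
$\displaystyle w^2\geq\frac1{160\,q\log(2N)}-1$.
\end{proposition}

\begin{proof}
By (\ref{eq:H}) and Lemma \ref{lem:lowertail}, the matrix $M=H[g]-(1-\beta)\Id$ is positive semidefinite and lies in $\Scal$. It satisfies
\[
\E\tr M=N\,\E\beta,\qquad
g^TMg\geq S:=\max\bigl(N\,\E_x\inner{g}{x}^4-|g|^2,\ 0\bigr).
\]
If $S>0$, then $y=Mg/\sqrt{\tr M\cdot g^TMg}$ satisfies $yy^T\preceq M/\tr M$. So $y\in\Th_1$ by (\ref{eq:TH1}). In all cases we obtain
\[
S\leq h(g)^2\tr M .
\]

The fourth and eighth Gaussian moments give $\E S\geq2N$ and $\E S^2\leq105N^2$. By the inequalities of Hölder and Cauchy--Schwarz,
\[
\frac{8N}{105}\leq\frac{(\E S)^3}{\E S^2}\leq\bigl(\E\sqrt S\bigr)^2
\leq\E h(g)^2\cdot\E\tr M\leq12Nq\log(2N)\ \E h(g)^2 .
\]
Finally, $h$ is 1-Lipschitz, so $\E h(g)^2\leq w^2+1$ by the Gaussian Poincaré inequality.
\end{proof}

\subsection{Failure of recovery}

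\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Assume $|X|=1$. If $X$ solves (\ref{eq:program}), then some $\Acal^Tv$ is a subgradient of the theta-1 norm at $X$. This means that $h(\Acal^Tv)\leq1$ and $\inner{v}{\Acal X}=\norm{X}_{\Th_1}\geq1$. Hence $1/|v|\leq|\Acal X|$, and
\[
\Xi(\Acal):=\min_{|z|=1}h(\Acal^Tz)-|\Acal X|\leq0 .
\]

Since $\Th_1$ lies in the Euclidean unit ball, the two-sided Chevet inequality \cite[Theorem 11.2.4]{Ver} gives
\[
\E\max_{|z|=1}\bigl|h(\Acal^Tz)-w\bigr|\leq C_0\sqrt m
\]
with an absolute constant $C_0$. Thus $\E\,\Xi\geq w-(C_0+1)\sqrt m$.

By Proposition \ref{prop:width}, $w^2\geq m_*/320-1$. If $c$ is small enough, the assumption $1\leq m\leq c\,m_*$ gives both $w^2\geq m_*/640$ and $\E\,\Xi\geq w/2$. The function $\Xi$ is 2-Lipschitz in the entries of $\Acal$. By Gaussian concentration,
\[
\mathbb{P}(\Xi\leq0)\leq e^{-w^2/32}\leq e^{-c\,m_*}.\qedhere
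\]
\end{proof}

\begin{remark}
By Lemmas \ref{lem:matrix} and \ref{lem:normed}, the theta-1 norm dominates the nuclear norm of every matricization, and the two agree on rank-1 tensors. So the bound for matrix recovery \cite{CRPW} shows that $O(n^{\lceil d/2\rceil})$ Gaussian measurements suffice for rank one. As $d\to\infty$, the Gaussian threshold is therefore $N^{1/2-O(1/\log n)+o(1)}$, while $dn+O_n(1)$ designed measurements suffice.
\end{remark}

\end{document}
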